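# Overshooting without self-excitement: positive resilience in diffusion-driven order books

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the order book model of Ackermann, Kruse and Urusov, a liquidation started without price deviation optimally passes beyond its target only if resilience takes negative values. Their coefficients are independent of the noise that drives market depth. We ask what happens when the coefficients are instead smooth, bounded, time-independent functions of the logarithmic price impact, with nondegenerate volatility and under the usual convexity condition. An ordinary differential equation characterizes the models that do not overshoot for any initial state, any horizon and any state-dependent speed of the market. It yields an explicit sufficient condition of Riccati type in which neither constant can be increased. Suppose that the price impact $\gamma$ is a geometric Brownian motion with $\mu>\sigma^2$ and that resilience equals $c(1+\gamma)^{-\alpha}$ with $c>0$, $\alpha\ge0$. Then a seller never goes short if $\alpha\le 2(\mu-\sigma^2)/\sigma^2$, and otherwise goes short with probability tending to one as the horizon grows. Finally, for every constant positive resilience, a suitable drift and horizon make the optimal first trade an arbitrarily large multiple of the position.

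*Keywords:* optimal trade execution; limit order book; stochastic market depth; state-dependent resilience; overjumping zero; premature closure; quadratic BSDE.

*2020 MSC:* Primary: 91G10; 93E20. Secondary: 35K58; 60H10.

## Introduction

A large sale depresses the price, and the order book needs time to recover. Models in the tradition of Obizhaeva and Wang [14] describe this by two quantities. The price impact $\gamma$ is the reciprocal of market depth, and the resilience $\rho$ is the rate of recovery. If trading in both directions is allowed, a seller may dispose of more shares than she owns and buy the excess back later. We say that she *overshoots*.

Ackermann, Kruse and Urusov [3] connect overshooting with self-exciting price impact. They let $d\gamma_t=\gamma_t(\mu_t\,dt+\sigma_t\,dW_t)$, where the processes $\rho,\mu,\sigma$ are independent of $W$. For zero initial deviation they show that uniformly positive resilience keeps the optimal position on one side of zero, whereas resilience that is uniformly negative near the deadline makes it reach or cross zero early [3, Propositions 3.3 and 3.4]. Two other results point in the same direction. With constant depth and positive stochastic resilience the position keeps its sign, as shown by Horst and Kivman [9, Theorem 2.2]. With self-exciting order flow it need not do so, see Fu, Horst and Xia [8].

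Independence excludes, however, a book that recovers more slowly when it has become thin. It also excludes a book whose depth has a trend that depends on its level. This leads to our question.

> *If the order book reacts to its own depth, does positive resilience still prevent overshooting? If not, what does?*

We study the question for time-homogeneous diffusion models, in which $\rho,\mu,\sigma$ are smooth bounded functions of $\log\gamma$ and both $\sigma$ and $2\rho+\mu-\sigma^2$ are bounded away from zero. Put
$$r=\frac{\rho}{\sigma^2},\qquad n=\frac{\mu-\sigma^2}{\sigma^2}.$$
We call $(r,n)$ the *profile* and $\sigma$ the *clock*. Changing the clock while keeping the profile only changes how fast the market runs in each state. Positive resilience turns out not to be enough, and we prove the following.

1. For every profile and initial state, the supremum of the optimal first trade over all clocks and horizons is given by a family of two-point boundary value problems. This characterizes the profiles that do not overshoot under any clock (Theorem 3.3).

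2. Positive resilience excludes overshooting, for all clocks and horizons, if
$$r'+2nr+r^2\ge0.$$
Thus $\rho/\sigma^2$ may rise arbitrarily fast as the book thins, but should not fall too fast (Theorem 3.4). The statement becomes false if the coefficient of $nr$ or of $r^2$ is increased.

3. For geometric Brownian price impact with $\mu>\sigma^2$ and resilience $c(1+\gamma)^{-\alpha}$, the exact threshold is $\alpha=2(\mu-\sigma^2)/\sigma^2$. Up to this value the probability of overshooting is zero. Above it, the probability tends to one as $T\to\infty$ (Theorem 4.1).

4. Let $\rho>0$ and $\sigma>0$ be constants. A nonincreasing $\mu$ excludes overshooting. A suitable nondecreasing $\mu$ and a suitable horizon produce an arbitrarily large overshoot in the first trade (Theorem 4.3).

The closest precedent we know is in discrete time. In [1, Example 5.6], Ackermann, Kruse and Urusov construct a three-period model with strictly decaying impact in which the whole position is optimally closed at once. We know of no earlier criterion for overshooting in the dependent continuous-time model. The control problem itself is solved in terms of BSDEs in [2], and in a wider class of strategies in [4]. We use the verification theorem of [2]. Fruth, Schöneborn and Urusov [7] treat diffusive price impact, but allow trading in one direction only. The oscillating strategies of Alfonsi, Schied and Slynko [5] have a different cause, namely the shape of a non-exponential decay kernel.

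Three ideas that we use are borrowed. The term responsible for overshooting is analogous to the intertemporal hedging demand of portfolio theory, see Kim and Omberg [10]. Comparing the slope of a parabolic solution with the slopes of special solutions through the same point is classical for reaction-diffusion equations, see Ducrot, Giletti and Matano [6]. Passing to the reciprocal of a Riccati solution is familiar from mean-variance problems, see Lim and Zhou [12].

Section 1 sets up the model and Section 2 describes the optimal strategy. The general criteria are in Section 3. Section 4 contains three case studies, two of which also prove the sharpness claims.

## 1 Problem formulation

Let $T>0$, and let $W$ be a Brownian motion with its augmented filtration. We write $C_b^\infty$ for the smooth functions that are bounded together with each of their derivatives. Throughout the paper,
$$\rho,\mu,\sigma\in C_b^\infty(\mathbb R),\qquad \inf\sigma>0,\qquad \inf\,(2\rho+\mu-\sigma^2)>0.\tag{1.1}$$
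The last requirement is the convexity condition of [3]. For deterministic $\gamma_0>0$, the price impact solves
$$d\gamma_t=\gamma_t(\mu_t\,dt+\sigma_t\,dW_t),\qquad (\rho_t,\mu_t,\sigma_t)=(\rho,\mu,\sigma)(\log\gamma_t).$$

Fix $x>0$. An execution strategy is a càdlàg semimartingale $X$ with $X_{0-}=x$ and $X_T=0$. It generates the price deviation
$$dD_t=-\rho_tD_t\,dt+\gamma_t\,dX_t+d[\gamma,X]_t,\qquad D_{0-}=0.$$
It is admissible if $\sup_{t\le T}\gamma_t^2(X_t-D_t/\gamma_t)^4$ and $(\int_0^TD_t^4\gamma_t^{-2}dt)^{1/2}$ are integrable. Under (1.1) this is admissibility in the sense of [2, 3]. The trader minimizes
$$J(X)=E\Big[\int_{[0,T]}D_{t-}\,dX_t+\int_{[0,T]}\frac{\gamma_t}{2}\,d[X]_t\Big]$$
over admissible strategies.

**Definition 1.1.** A *profile* is a pair $r,n\in C_b^\infty(\mathbb R)$ such that
$$k:=2r+n$$
satisfies $\inf k>0$. A *clock* is a function $\sigma\in C_b^\infty(\mathbb R)$ with $\inf\sigma>0$.

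The formulas $\rho=r\sigma^2$ and $\mu=(n+1)\sigma^2$ identify the models satisfying (1.1) with the pairs consisting of a profile and a clock.

**Remark 1.2.** In the time scale $\int_0^t\sigma_s^2\,ds$, the process $\log\gamma$ has unit volatility and drift $n+\frac12$, and the deviation decays at rate $r$. In that scale the clock affects only the deadline, which becomes random.

**Remark 1.3.** Both this setting and that of [3] are special cases of [2]. The models they have in common are those with constant coefficients.

## 2 Solution of the execution problem

### 2.1 Characteristic PDE

The variable $\xi$ stands for $\log\gamma$, the variable $\tau$ for the remaining time, and primes denote derivatives in $\xi$. For a nonnegative function $v$ put
$$B[v]=\frac{(r+n+1)v+v'}{v+k/2},$$
$$\mathcal H[v]=\tfrac12v''+\big(n+\tfrac32\big)v'+(n+1)v-\frac{\big((r+n+1)v+v'\big)^2}{v+k/2}.$$
These operators depend only on the profile. Direct calculation gives
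$$\mathcal H[0]=0,\qquad \mathcal H[\tfrac12]=-\frac{r^2}{2(1+k)},\qquad \mathcal H[\lambda v]\ge\lambda\mathcal H[v]\quad(0\le\lambda\le1).\tag{2.1}$$
The characteristic equation is
$$y_\tau=\sigma^2\mathcal H[y]\quad\text{on }[0,\infty)\times\mathbb R,\qquad y(0,\cdot)=\tfrac12.\tag{2.2}$$

We use the parabolic maximum principle in the following standard form, see [15, Chapter 3]. Let $I$ be a closed, possibly unbounded interval, and let $d\in C^{1,2}([0,T]\times I)$ be bounded above. If $d\le0$ on the parabolic boundary and
$$d_\tau\le\tfrac12\sigma^2d''+C(|d'|+d)\quad\text{on }\{d>0\},$$
then $d\le0$. By *comparison* we mean an application of this principle to the difference of a subsolution and a supersolution. In all nonlinear applications below, both functions and their first space derivatives are bounded, so the mean value theorem supplies $C$. The differential inequalities are needed only where the subsolution exceeds the supersolution.

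**Proposition 2.1.** *Equation (2.2) has a unique $[0,\frac12]$-valued solution that belongs to $C_b^\infty$ on every strip $[0,T]\times\mathbb R$. It is bounded away from zero on every strip and satisfies $y_\tau\le0$. Moreover, $y(\tau,\xi)<\frac12$ if $\tau>0$ and $r(\xi)\neq0$.*

*Proof.* Choose $\chi\in C_b^\infty(\mathbb R)$ with $\chi(v)=v$ on $[0,\frac12]$ and $\chi\ge-\frac14\inf k$. Replace every undifferentiated $v$ in $\mathcal H[v]$ by $\chi(v)$. The equation becomes $y_\tau=\frac12\sigma^2y''+F(\xi,y,y')$, where $F$ is a quadratic polynomial in its last argument with coefficients in $C_b^\infty(\mathbb R^2)$.

For a uniformly parabolic equation of this form with constant initial value, [11, Chapter V, Theorem 8.1] gives a solution on every strip such that $y,y',y'',y_\tau$ are bounded and uniformly Hölder continuous. Linear Schauder estimates then bound all higher derivatives. Comparison gives uniqueness. By (2.1) it also gives $0\le y\le\frac12$, so the truncation has no effect.

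The equation can now be written as
$$y_\tau=\sigma^2\Big(\tfrac12y''+\big(n+\tfrac32-B[y]\big)y'+\big(n+1-(r+n+1)B[y]\big)y\Big).$$
The coefficients are bounded on each strip, and hence $y\ge\frac12e^{-C\tau}$ there. Since $y(h,\cdot)\le y(0,\cdot)$ and the equation is autonomous, comparison gives $y(\tau+h,\cdot)\le y(\tau,\cdot)$.

Finally, suppose that $y(\tau,\xi)=\frac12$ with $\tau>0$. At this point $y_\tau=y'=0$ and $y''\le0$. By (2.1), this forces $r(\xi)=0$. ∎

The next lemma provides estimates that do not depend on the clock. Part (i) is the classical argument of Bernstein and Nagumo [13].

**Lemma 2.2.** *There is a constant $L$, depending only on the profile, for which the following hold.*

*(i) Let $v\in C^2(I)$ take values in $[0,\frac12]$. Suppose that $I=\mathbb R$ and $\mathcal H[v]\le0$, or that $I$ is an interval of length at least one and $\mathcal H[v]=0$. Then $|v'|\le L$. In particular, $|y'|\le L$ for every clock.*

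*(ii) Let $v_j\in C^2[a,b]$ take values in $[0,\frac12]$, with $|v_j'|\le L$ and $\mathcal H[v_j]\to0$ in $L^1[a,b]$. Then a subsequence converges in $C^1[a,b]$ to a solution of $\mathcal H[v]=0$.*

*(iii) For each clock, $y(\tau,\cdot)$ decreases as $\tau\to\infty$ to a solution $y_\infty$ of $\mathcal H[y_\infty]=0$, and $y'(\tau,\cdot)\to y_\infty'$ pointwise.*

*Proof.* (i) The inequality $\mathcal H[v]\le0$ implies $v''\le C(1+v'^2)$, with $C$ depending only on the profile. Consider an interval on which $v'$ has no zero. When we move in the direction in which $v$ increases, $\log(1+v'^2)$ grows by at most $2C$ times the increment of $v$, hence by at most $C$.

Now start from a point with $|v'|>1$ and move in the direction in which $v$ decreases. Within distance $\frac12$ we reach a first point with $|v'|=1$. Thus $1+v'^2\le2e^C$ at the starting point. If $\mathcal H[v]=0$, then $|v''|\le C(1+v'^2)$, so we may move in either direction. An interval of length one then suffices.

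(ii) The functions $v_j'-2\int_a^{\cdot}\mathcal H[v_j]$ are uniformly bounded and uniformly Lipschitz. Apply the Arzelà–Ascoli theorem and pass to the limit in the integrated equation.

(iii) Since $y_\tau\le0$, we have $\int_0^\infty\!\int_a^b|\mathcal H[y]|\,d\xi\,d\tau<\infty$ for all $a<b$. So (ii) applies along a sequence $\tau_j\to\infty$, and $\mathcal H[y_\infty]=0$. By (i), $y''\le C'$ uniformly in $\tau$. The concave functions $y(\tau,\xi)-C'\xi^2/2$ converge pointwise to a differentiable function, so their derivatives converge. ∎

### 2.2 The optimal strategy

We use the following case of [2, Theorem 3.4]. Let the coefficients be bounded, with $2\rho+\mu-\sigma^2>0$. Suppose that $(Y,Z)$ solves
$$dY_t=-\Big[\mu_tY_t+\sigma_tZ_t-\beta_t\big((\rho_t+\mu_t)Y_t+\sigma_tZ_t\big)\Big]dt+Z_t\,dW_t,\qquad Y_T=\tfrac12,$$
where
$$\beta_t=\frac{(\rho_t+\mu_t)Y_t+\sigma_tZ_t}{\sigma_t^2Y_t+\frac12(2\rho_t+\mu_t-\sigma_t^2)}.$$
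Suppose also that $0\le Y\le\frac12$, that $E\int_0^TZ_t^2dt<\infty$, and that $\beta$ is a bounded càdlàg semimartingale. Then the minimal cost is $\gamma_0Y_0x^2$, and the unique optimal strategy is
$$X_t^*=x(1-\beta_t)\,\mathcal E(Q)_t\quad(t<T),\qquad dQ_t=-\beta_t\big((\rho_t+\mu_t-\sigma_t^2)\,dt+\sigma_t\,dW_t\big).\tag{2.3}$$
Here $\mathcal E(Q)>0$ is the stochastic exponential.

**Proposition 2.3.** *The unique optimal strategy is (2.3), with*
$$Y_t=y(T-t,\log\gamma_t),\qquad \beta_t=B[y](T-t,\log\gamma_t).$$

*Proof.* Put $Z_t=\sigma_t\,y'(T-t,\log\gamma_t)$. Itô's formula and (2.2) give the BSDE. By Proposition 2.1, $Z$ and $\beta$ are bounded and $\beta$ is a continuous semimartingale. ∎

## 3 Criteria for overshooting

By (2.3), the sign of the position is the sign of $1-\beta$.

**Definition 3.1.** The optimal strategy *overshoots* on the event that $X_t^*<0$ for some $t<T$. A profile is *free of overshooting* if this event has probability zero for every clock, every $T>0$ and every $\gamma_0>0$.

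Since $\beta$ is continuous, the notions of [3, Definition 3.1] take a simple form here. *Overjumping zero* is optimal exactly when $\beta_0>1$, that is, when the first sale $\beta_0x$ exceeds the position. *Premature closure* is optimal exactly when $\beta$ takes the value $1$ before $T$ with positive probability.

We have
$$1-B[v]=\frac{rv+\frac k2(1-2v)-v'}{v+k/2}.\tag{3.1}$$
For $r\ge0$ and $0\le v\le\frac12$, only the term $-v'$ in the numerator can be negative. It corresponds to the process $Z$, which vanishes in [3]. Our task is therefore to find out how steep $y$ can be. The following functions turn out to be the extreme cases.

**Lemma 3.2.** *For $a<b$, the problem*
$$\mathcal H[v]=0\ \text{ on }[a,b],\qquad v(a)=v(b)=\tfrac12,\qquad 0\le v\le\tfrac12\tag{3.2}$$
*has a unique solution $v_{a,b}$, and this solution is positive. There are clocks $\sigma_j$ and times $\tau_j>0$ such that the corresponding solutions of (2.2) satisfy $y_j(\tau_j,\cdot)\to v_{a,b}$ in $C^1[a,b]$.*

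We call $v_{a,b}$ a *band solution*. Informally, it describes a trader whose deadline is the exit time of $\log\gamma$ from $(a,b)$.

**Theorem 3.3.** *Fix a profile and $\gamma_0=e^{\xi_0}$. Then*
$$\sup_{\text{clocks }\sigma,\ T>0}\beta_0\;=\;\sup_{a<b,\ \xi_0\in[a,b]}B[v_{a,b}](\xi_0).\tag{3.3}$$
*Consequently, a profile is free of overshooting if and only if every band solution satisfies*
$$v'\le rv+\tfrac k2(1-2v)\tag{3.4}$$
*throughout its band. If (3.4) fails at $\xi_0$, then overjumping zero is optimal for $\gamma_0=e^{\xi_0}$, some clock and some horizon.*

**Theorem 3.4.** *Assume that $r>0$ and*
$$r'+2nr+r^2\ge0\quad\text{on }\mathbb R.\tag{3.5}$$
*Then, for every clock, horizon and initial state,*
$$\beta_t\le2Y_t<1,\qquad t\in[0,T).$$
*In particular, $X^*>0$ on $[0,T)$, and neither overjumping zero nor premature closure is optimal.*

**Discussion 3.5.** (a) In the original variables, (3.5) bounds an elasticity:
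$$-\frac{d\log(\rho/\sigma^2)}{d\log\gamma}\le\frac{\rho+2(\mu-\sigma^2)}{\sigma^2}.$$
No derivative of $\mu$ appears.

(b) Neither constant can be increased. Theorem 3.4 is false with $r'+\lambda nr+r^2\ge0$ in place of (3.5) for every $\lambda>2$ (Example 4.2). It is also false with $r'+2nr+Kr^2\ge0$ for every $K>1$ (Example 4.5).

(c) The number $1-2Y_t$ is the relative saving of optimal over immediate execution, for a trader who starts at $t$ without deviation. Under (3.5), the fraction of the position that she keeps after her first trade is at least the fraction of the cost that she saves.

(d) If $r(\xi_0)<0$, then $B[\frac12](\xi_0)>1$ by (3.1), so overjumping zero is optimal for $\gamma_0=e^{\xi_0}$ and all short horizons. This agrees with [3, Proposition 3.4]. If $r(\xi_0)>0$, then $\beta_0<1$ for all short horizons. From a given state, overjumping caused by dependence therefore needs a sufficiently distant deadline.

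(e) Theorem 3.3 is an equivalence over all clocks. For one fixed clock we claim only that (3.4) is sufficient. The proofs use time-homogeneity and the fact that the state is one-dimensional.

*Proof of Lemma 3.2.* **1. Positivity and uniqueness.** At a zero of a solution of (3.2) we would have $v=v'=0$. Uniqueness for the initial value problem would give $v\equiv0$, which is impossible.

Uniqueness for (3.2) follows from the following statement on $[a,b]$:
$$v_1\ge0,\quad v_2>0,\quad \mathcal H[v_1]\ge0\ge\mathcal H[v_2],\quad v_1\le v_2\text{ at }a,b\quad\Longrightarrow\quad v_1\le v_2.\tag{3.6}$$
Suppose that the conclusion fails. The largest $\lambda$ with $\lambda v_1\le v_2$ then lies in $(0,1)$. The function $d=v_2-\lambda v_1\ge0$ is positive at the endpoints and has an interior zero. By (2.1), $\mathcal H[v_2]\le0\le\mathcal H[\lambda v_1]$, so $d''+c_1d'+c_0d\le0$ with bounded $c_0,c_1$. This contradicts the strong maximum principle.

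**2. Existence and approximation.** Let $h=1/j$. Take a clock $\sigma_j$ that equals $1$ on $[a,b]$ and a constant $\delta_j>0$ outside $(a-h,b+h)$. Choose a smooth function $\psi:[b+h,\infty)\to[0,\frac12]$ with $\psi(b+h)=0$ and $\psi=\frac12$ on $[b+2h,\infty)$.

There is a constant $C_j$, independent of $\delta_j$, such that $\mathcal H[\psi-c]\ge-C_j$ on $\{\psi>c\}$ for every constant $c\ge0$. Hence $\psi-C_j\delta_j^2\tau$ is a subsolution wherever it is positive. Comparison on $[b+h,\infty)$ gives
$$y_j(\tau,b+2h)\ge\tfrac12-C_j\delta_j^2\tau.$$
The same argument applies at $a-2h$. Choose $\delta_j$ so small that both lower bounds are at least $\frac12-h$ for $\tau\le2j$. Lemma 2.2(i) then gives
$$y_j(\tau,a),\ y_j(\tau,b)\ \ge\ \tfrac12-(1+2L)/j,\qquad \tau\le2j.$$

On $[a,b]$ we have $\mathcal H[y_j]=\partial_\tau y_j\le0$, so $\int_j^{2j}\!\int_a^b|\mathcal H[y_j]|\,d\xi\,d\tau\le(b-a)/2$. We can therefore choose $\tau_j\in[j,2j]$ with $\mathcal H[y_j(\tau_j,\cdot)]\to0$ in $L^1[a,b]$. By Lemma 2.2(ii), a subsequence converges in $C^1[a,b]$ to a solution of (3.2). ∎

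Both theorems rest on the fact that no clock makes $y$ steeper than the band solutions.

**Lemma 3.6.** *Fix a clock, $\tau\ge0$ and $\xi_0\in\mathbb R$. There are band solutions $v_j$, with bands containing $\xi_0$, such that*
$$\lim_j v_j(\xi_0)=y(\tau,\xi_0),\qquad \lim_j v_j'(\xi_0)\ge y'(\tau,\xi_0).$$

*Proof.* Let $a\le\xi_0-1$ and $\xi_0\le b<\tilde b$. By (2.1) and (3.6),
$$2v_{a,\tilde b}(b)\,v_{a,b}\le v_{a,\tilde b}\le v_{a,b}\quad\text{on }[a,b].$$
Lemma 2.2(i) gives $2v_{a,\tilde b}(b)\ge1-2L(\tilde b-b)$. Thus $b\mapsto v_{a,b}(\xi_0)$ is continuous on $[\xi_0,\infty)$. Its value at $b=\xi_0$ is $\frac12$.

Put $\eta=y(\tau,\xi_0)$ and $\eta_j=v_{\xi_0-j,\xi_0+j}(\xi_0)$. By (3.6) and Lemma 2.2, the functions $v_{\xi_0-j,\xi_0+j}$ decrease to a solution of $\mathcal H[v]=0$ on $\mathbb R$ with values in $[0,\frac12]$ and bounded derivative. By comparison, this solution lies below $y$. Hence $\lim_j\eta_j\le\eta$.

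By the intermediate value theorem, there are $b_j\in[\xi_0,\xi_0+j]$ such that $v_j:=v_{\xi_0-j,b_j}$ satisfies
$$v_j(\xi_0)=\max\{\eta,\eta_j\}\longrightarrow\eta.$$
Along a subsequence, $v_j$ converges in $C^1$ on compact subsets of $(-\infty,\xi_0]$. The limit $v$ satisfies $\mathcal H[v]=0$, $0\le v\le\frac12$, $|v'|\le L$ and $v(\xi_0)=\eta$.

Since $y$ is nonincreasing in time, $y(s,\xi_0)\ge\eta$ for all $s\le\tau$. Comparison on $[0,\tau]\times(-\infty,\xi_0]$ gives $y(\tau,\cdot)\ge v$ on $(-\infty,\xi_0]$. Equality holds at $\xi_0$, and therefore $y'(\tau,\xi_0)\le v'(\xi_0)$. ∎

*Proof of Theorem 3.3.* We have $\beta_0=B[y](T,\xi_0)$. The value $B[v](\xi_0)$ is continuous in $(v(\xi_0),v'(\xi_0))$ and increasing in $v'(\xi_0)$. So Lemma 3.6 gives "$\le$" in (3.3), and Lemma 3.2 gives "$\ge$".

By (3.1), condition (3.4) means $B[v]\le1$. If it holds for all band solutions, then $B[y]\le1$ everywhere for every clock, and $X^*\ge0$. If it fails at $\xi_0$, then (3.3) gives a clock and a horizon with $\beta_0>1$. ∎

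For the second theorem we pass to the reciprocal. Given $v>0$, set
$$w=\frac1{2v},\qquad q=w'+(r-1)w+1,\qquad \mathcal K[w]=-2w^2\,\mathcal H[v].$$
Under this substitution, (2.2) becomes $w_\tau=\sigma^2\mathcal K[w]$ with $w(0,\cdot)=1$.

**Lemma 3.7.** *The following identities hold:*
$$B[v]=2v\Big(1-\frac q{1+kw}\Big),\tag{3.7}$$
$$\mathcal K[w]=\tfrac12(w''-w')+r^2w+k\Big(w'-w+1-\frac{q^2}{1+kw}\Big),\tag{3.8}$$
$$q'+(2n+3r)q=(r'+2nr+r^2)\,w+r(w-1)+\frac{2kq^2}{1+kw}+2\mathcal K[w].\tag{3.9}$$

*Proof.* Put $A=(r+n+1)w-w'=1+kw-q$. Substituting $v=1/(2w)$ gives $B[v]=A/(w(1+kw))$, which is (3.7). It also gives
$$\mathcal K[w]=\tfrac12w''+\big(n+\tfrac32\big)w'-(n+1)w-\frac{w'^2}{w}+\frac{A^2}{w(1+kw)}.$$
Identity (3.8) now follows from
$$\frac{A^2}{w(1+kw)}=k+\frac{(q-1)^2}{w}-\frac{kq^2}{1+kw},\qquad \frac{(q-1)^2-w'^2}{w}=2(r-1)w'+(r-1)^2w.$$
To obtain (3.9), insert into (3.8) the relations
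$$w'-w+1=q-rw,\qquad w''-w'=q'-rq+(r^2-r')w-r(w-1),$$
and use $k=2r+n$. ∎

*Proof of Theorem 3.4.* Let $v=v_{a,b}$. Then $\mathcal K[w]=0$, $w\ge1$ and $w(a)=1$. Hence $w'(a)\ge0$, and $q(a)\ge r(a)>0$.

By (3.5), the right-hand side of (3.9) is nonnegative. Thus $q\exp\big(\int_a^{\cdot}(2n+3r)\big)$ is nondecreasing, and $q>0$ on $[a,b]$. By (3.7), $B[v]\le2v$.

Lemma 3.6 carries this inequality over to $y$, so that $B[y]\le2y$ for every clock. Finally, $2y<1$ for $\tau>0$ by Proposition 2.1. ∎

## 4 Case studies with positive resilience

### 4.1 A case study with geometric Brownian price impact

In this model the dependence enters only through the resilience. Condition (3.5) turns out to give the exact critical rate of decay.

**Theorem 4.1.** *Let $\mu$ and $\sigma>0$ be constants with $\mu>\sigma^2$, so that $n>0$. Let $\rho\in C_b^\infty(\mathbb R)$ be strictly positive.*

*(i) If $\rho(\xi)e^{2n\xi}$ is nondecreasing, then $X^*>0$ on $[0,T)$ for all $T$ and $\gamma_0$.*

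*(ii) If $\rho(\xi)e^{2n\xi}\to0$ as $\xi\to\infty$, then, for every $\gamma_0$,*
$$\lim_{T\to\infty}P\big(X^*_s<0\text{ and }X^*_t=0\text{ for some }s<t<T\big)=1.$$
*Moreover, there are arbitrarily large $\gamma_0$ for which overjumping zero is optimal for all sufficiently large $T$.*

*Proof.* In case (i) we have $r'+2nr\ge0$, and Theorem 3.4 applies.

For (ii), put $u=1-2y_\infty$ and $\mathcal Lf=\frac12f''+(n-\frac12)f'-nf$. Then
$$\mathcal Le^{-p\xi}=\tfrac12(p+1)(p-2n)\,e^{-p\xi}.\tag{4.1}$$
With $G=u'+(r+n)u+r$, formula (3.1) and the equation $\mathcal H[y_\infty]=0$ read
$$1-B[y_\infty]=\frac G{1-u+k},\qquad \mathcal Lu-2ru=-\frac{G^2}{1-u+k}.\tag{4.2}$$
We show that $G$ is negative at arbitrarily large points.

**1. Upper bound on $u$.** Let $w=1/(2y)$. The arithmetic-geometric mean inequality gives
$$\frac{kq^2}{1+kw}\ge2rq-\frac{r^2(1+kw)}{k}.$$
Insert this into (3.8) and use $q=w'-w+1+rw$. We obtain
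$$\mathcal K[w]\le\mathcal L(w-1)+r^2/k.$$
By assumption, $r^2/k\le r/2\le Ce^{-3n\xi/2}$ on $\mathbb R$. By (4.1), the function $V=C'e^{-3n\xi/2}$ satisfies $\mathcal LV+r^2/k\le0$ if $C'$ is large. The difference $w-1-V$ is bounded above on strips, so the maximum principle gives $w-1\le V$ for all $\tau$. Since $1-2y\le w-1$,
$$0\le u(\xi)\le C'e^{-3n\xi/2}.\tag{4.3}$$

**2. Lower bound on $u$.** At a zero of $u$ we would have $u'=0$, $u''\ge0$ and $G=r>0$, contrary to (4.2). Hence $u>0$.

Let $f=e^{-2n\xi}+e^{-3n\xi}$. Then $\mathcal Lf=\frac n2(3n+1)e^{-3n\xi}$ and $rf=o(e^{-4n\xi})$. So $(\mathcal L-2r)f\ge0$ on some half-line $[\xi_1,\infty)$. Choose $c>0$ with $u(\xi_1)\ge cf(\xi_1)$.

The function $d=u-cf$ tends to zero at infinity and satisfies $(\mathcal L-2r)d\le0$ on $[\xi_1,\infty)$. At a negative interior minimum we would have $(\mathcal L-2r)d\ge-kd>0$. Therefore $d\ge0$, and
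$$u(\xi)\ge ce^{-2n\xi},\qquad \xi\ge\xi_1.\tag{4.4}$$

**3. The sign of $G$.** Suppose that $G\ge0$ on some half-line $[\xi_2,\infty)$. Since $u\le1$, we have $(e^{n\xi}u)'\ge-2re^{n\xi}$ there. By (4.3), $e^{n\xi}u\to0$. Integration gives
$$e^{n\xi}u(\xi)\le2\int_\xi^\infty r(\eta)e^{n\eta}\,d\eta=o(e^{-n\xi}),$$
which contradicts (4.4).

**4. Conclusion.** There are thus arbitrarily large $\xi^*$ with $B[y_\infty](\xi^*)>1$. For each of them, Lemma 2.2(iii) gives $\tau^*>0$ such that $B[y](\tau,\xi^*)>1$ for all $\tau\ge\tau^*$. Taking $\gamma_0=e^{\xi^*}$ proves the last assertion.

For arbitrary $\gamma_0$, choose such a $\xi^*>\log\gamma_0$. The process $\log\gamma$ is a Brownian motion with positive drift, so it reaches $\xi^*$ at an almost surely finite time $\theta$. On $\{\theta\le T-\tau^*\}$ we have $\beta_\theta>1$. On the other hand, $\beta_T<1$ by (3.1). By continuity, $\beta$ equals $1$ somewhere in $(\theta,T)$. Since $P(\theta\le T-\tau^*)\to1$, the proof is complete. ∎

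**Example 4.2.** In the setting of Theorem 4.1, let $\rho_t=c(1+\gamma_t)^{-\alpha}$ with $c>0$ and $\alpha\ge0$. Then $-\alpha\le r'/r\le0$. Part (i) applies if $\alpha\le2n$, and part (ii) applies if $\alpha>2n$. Hence overshooting has positive probability for some horizon if and only if
$$\alpha>\frac{2(\mu-\sigma^2)}{\sigma^2}.$$
The level $c$ of the resilience plays no role. For $\lambda>2$, the choice $\alpha=\lambda n$ gives $r'+\lambda nr+r^2\ge0$ in a model that overshoots. This proves the first claim of Discussion 3.5(b).

The short position has an informal explanation. If the book deepens, the position can be covered with little impact, so a large deviation remains. In this example a deep book is also a resilient one, and a decaying deviation can be traded on at a profit.

### 4.2 A case study with constant resilience

We now keep the resilience constant and let the dependence enter only through the drift of the price impact.

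**Theorem 4.3.** *Let $\rho>0$ and $\sigma>0$ be constants.*

*(i) Let $\mu$ satisfy (1.1). If $\mu\ge\sigma^2-\rho/2$ everywhere, or if $\mu$ is nonincreasing, then $X^*>0$ on $[0,T)$ for all $T$ and $\gamma_0$.*

*(ii) For every $M\ge1$ there are a nondecreasing function $\mu\le\sigma^2$ satisfying (1.1), a horizon $T$ and an initial value $\gamma_0$ such that the optimal first trade sells more than $Mx$ shares.*

*Proof.* (i) The first condition is (3.5). Under the second condition we have $n'\le0$. Differentiating (2.2) shows that $z=y'$ solves
$$z_\tau=\sigma^2\Big(\tfrac12z''+c_1z'+c_0z+n'\big[y(1-B[y])^2+(\tfrac12-y)B[y]^2\big]\Big),\qquad z(0,\cdot)=0,$$
with $c_0,c_1$ bounded on strips. The source term is nonpositive, so $y'\le0$. Since $ry>0$, formula (3.1) gives $B[y]<1$.

(ii) Let $\varphi$ be smooth and nonincreasing, with $\varphi=1$ on $(-\infty,0]$ and $\varphi=0$ on $[1,\infty)$. For $\varepsilon\in(0,2r)$ set $n=(\varepsilon-2r)\varphi$. Then $\mu=(n+1)\sigma^2$ is nondecreasing and at most $\sigma^2$. Also $k\ge\varepsilon$, with equality on $(-\infty,0]$, and $|r+n+1|\le r+1$.

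**1. A lower bound at $\xi=2$.** On $[1,\infty)$ we have $n=0$ and $k=2r$. Let $\delta=r/(r+1)^2$ and $v=\delta(1-e^{1-\xi})$. Then $0\le v\le\frac14$ and
$$\tfrac12v''+\tfrac32v'+v=\delta,\qquad 0\le(r+1)v+v'\le(r+1)\delta.$$
Hence $\mathcal H[v]\ge\delta-(r+1)^2\delta^2/r=0$. Comparison on $[1,\infty)$ gives
$$y(\tau,2)\ge(1-e^{-1})\delta\quad\text{for all }\tau\text{ and }\varepsilon.$$

**2. A bound on the first trade carries this to $\xi=-1$.** Suppose that $v=y(T,\cdot)$ satisfies $B[v]\le M$ on $[-1,2]$. At points of this interval with $v'\ge0$ we also have $B[v]\ge-(r+1)$. The quadratic term of $\mathcal H[v]$ equals $B[v]\big((r+n+1)v+v'\big)$. So $\mathcal H[v]\le0$ gives $v''\le C(v+v')$ at these points, with $C$ depending only on $r$ and $M$.

The Lipschitz function $g=v+(v')^+$ therefore satisfies $g'\le(C+1)g$ almost everywhere on $[-1,2]$. The inequality $B[v](-1)\le M$ gives $g(-1)\le(M+r+2)(v(-1)+\varepsilon)$. By Gronwall's inequality and Step 1,
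$$y(T,-1)+\varepsilon\ge c_*,\tag{4.5}$$
where $c_*>0$ depends only on $r$ and $M$.

**3. The value at $\xi=-1$ can be made small.** Choose $T$ so that
$$\frac{e^{-\sigma^2r^2T/2}}{2(1-e^{-1})}<\frac{c_*}2.$$
On $[0,T]\times(-\infty,0]$ consider $\underline w=e^{\sigma^2r^2\tau/2}(1-e^{\xi})$. It satisfies $\underline w''=\underline w'$. By (3.8),
$$\mathcal K[\underline w]\ge r^2\underline w-C_T\,\varepsilon\quad\text{on }\{\underline w\ge1\},$$
with $C_T$ independent of $\varepsilon$. Choose $\varepsilon<c_*/2$ so small that $C_T\varepsilon\le r^2/2$. Then $\underline w_\tau\le\sigma^2\mathcal K[\underline w]$ on $\{\underline w\ge1\}$.

The function $w=1/(2y)$ satisfies $w\ge1$, and $\underline w\le1$ on the parabolic boundary. Comparison gives $w\ge\underline w$, and hence $y(T,-1)<c_*/2$.

Thus (4.5) fails for this $T$ and $\varepsilon$. Consequently $B[y](T,\xi_0)>M$ for some $\xi_0\in[-1,2]$. Take $\gamma_0=e^{\xi_0}$. ∎

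### 4.3 A case study with a constant profile

A model with constant coefficients and positive resilience does not overshoot, by [3, Proposition 3.3]. Our last result shows that a change of clock alone can destroy this property.

**Proposition 4.4.** *Let $r>0$ and $n>-2r$ be constants. The profile is free of overshooting if $r+2n\ge0$. It is not free of overshooting if $r+2n<-2$.*

*Proof.* The first claim follows from Theorem 3.4. For the second, put $m=-(2n+1)$, so that $m>r+1$. Let $a<0$, $v=v_{a,0}$ and $g=e^\xi v$. Since $\mathcal H[v]=0$,
$$g''-mg'=2e^\xi\Big(\tfrac12v''+\big(n+\tfrac32\big)v'+(n+1)v\Big)\ge0.$$
Thus $g'e^{-m\xi}$ is nondecreasing, and
$$0<\tfrac12(1-e^a)=g(0)-g(a)\le g'(0)\int_a^0e^{m\xi}\,d\xi\le\frac{g'(0)}m.$$
As $g'(0)=v'(0)+\frac12$, we obtain $2v'(0)\ge m(1-e^a)-1$. This exceeds $r$ when $a$ is sufficiently negative. At $\xi=0$ we have $v=\frac12$, so (3.4) would require $2v'(0)\le r$. Theorem 3.3 now gives the claim. ∎

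In the strip $-2\le r+2n<0$ the question is decided by Theorem 3.3, but we do not have the answer in closed form.

**Example 4.5.** Let $K\in(1,4)$, $r>2/(K-1)$ and $n=-Kr/2$. Then $k>0$ and $r'+2nr+Kr^2=0$, while $r+2n<-2$. By Proposition 4.4 and Theorem 3.3, overjumping zero is optimal for some clock, horizon and initial state. The same profile satisfies $r'+2nr+\tilde Kr^2\ge0$ for every $\tilde K\ge K$. This proves the second claim of Discussion 3.5(b).

## References

Numbered statements in [1, 2, 3, 9] are cited as in the arXiv versions.

[1] J. Ackermann, T. Kruse, M. Urusov. Optimal trade execution in an order book model with stochastic liquidity parameters. *SIAM J. Financial Math.* 12, 2021. arXiv:2006.05843.

[2] J. Ackermann, T. Kruse, M. Urusov. Càdlàg semimartingale strategies for optimal trade execution in stochastic order book models. *Finance Stoch.* 25, 2021. arXiv:2006.05863.

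[3] J. Ackermann, T. Kruse, M. Urusov. Self-exciting price impact via negative resilience in stochastic order books. arXiv:2112.03789.

[4] J. Ackermann, T. Kruse, M. Urusov. Reducing Obizhaeva–Wang type trade execution problems to LQ stochastic control problems. *Finance Stoch.* 28, 2024. arXiv:2206.03772.

[5] A. Alfonsi, A. Schied, A. Slynko. Order book resilience, price manipulation, and the positive portfolio problem. *SIAM J. Financial Math.* 3, 2012.

[6] A. Ducrot, T. Giletti, H. Matano. Existence and convergence to a propagating terrace in one-dimensional reaction-diffusion equations. *Trans. Amer. Math. Soc.* 366, 2014.

[7] A. Fruth, T. Schöneborn, M. Urusov. Optimal trade execution in order books with stochastic liquidity. *Math. Finance* 29, 2019.

[8] G. Fu, U. Horst, X. Xia. Portfolio liquidation games with self-exciting order flow. *Math. Finance* 32, 2022.

[9] U. Horst, E. Kivman. Optimal trade execution under small market impact and portfolio liquidation with semimartingale strategies. *Finance Stoch.* 28, 2024. arXiv:2103.05957.

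[10] T. S. Kim, E. Omberg. Dynamic nonmyopic portfolio behavior. *Rev. Financial Stud.* 9, 1996.

[11] O. A. Ladyzhenskaya, V. A. Solonnikov, N. N. Ural'tseva. *Linear and Quasi-linear Equations of Parabolic Type.* American Mathematical Society, 1968.

[12] A. E. B. Lim, X. Y. Zhou. Mean-variance portfolio selection with random parameters in a complete market. *Math. Oper. Res.* 27, 2002.

[13] M. Nagumo. Über die Differentialgleichung $y''=f(x,y,y')$. *Proc. Phys.-Math. Soc. Japan* 19, 1937.

[14] A. A. Obizhaeva, J. Wang. Optimal trading strategy and supply/demand dynamics. *J. Financial Markets* 16, 2013.

[15] M. H. Protter, H. F. Weinberger. *Maximum Principles in Differential Equations.* Prentice-Hall, 1967.
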